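# Optimal filtering under parametric uncertainty — The worst-case price of uninformative data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much mean squared error a state estimator must lose against the optimal filter that knows the model, when neither persistency of excitation nor identifiability is assumed. We consider continuous nonlinear systems on compact invariant sets with additive Gaussian measurement noise. A model consists of a parameter and a distribution of the initial state and process noise. For open-loop inputs and for feedback with fixed quantization or dither, and for a number of candidate models that tends to infinity subexponentially in time, the worst-case loss per step converges to $r^2$. Here, $r$ is the root-mean-square radius of the set of state trajectories consistent with a noise-free input/output record. It does not depend on the level of the measurement noise. If $r=0$, the standard multiple-model filter is asymptotically optimal. The upper bounds extend to a continuum of parameters under Lipschitz and noise-density conditions. The restriction on the feedback is essential. If the state is a linear function of finitely many noise-free outputs, the loss over $T$ steps for a fixed finite model family is $O(\ln^2T)$ in open loop and $O(T^{2/3})$ under quantized feedback. An example attains the exponent $2/3$ and has a loss of order $T$ under saturated linear feedback.

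## I. Introduction

A model allows a state estimator to average out measurement noise. In most applications some model parameters are unknown, and the data need not identify them: a car drives straight, a regulated plant stays at its set point, or the model has redundant parameters. Persistency of excitation (PE) then fails.

Recent work shows that the state estimate can nevertheless be kept robustly stable. Stability says little about accuracy, however. Even finite differences of noisy positions give a velocity estimate whose error is proportional to the noise. The natural benchmark for accuracy is the optimal filter that knows the model. In this paper, we determine how closely this benchmark can be approached without PE, in the worst case, for nonlinear systems on compact sets observed in Gaussian noise.

#### Related work

Muntwiler, Köhler, and Zeilinger [1] show that moving horizon estimation (MHE) with a constant parameter prior is practically robustly stable without PE, provided that some robustly exponentially stable estimator exists. Their analysis builds on functional detectability [2], and they leave estimation performance as an open issue. Schiller and Müller [3] obtain error bounds that improve when excitation occurs. These bounds grow with the measurement noise and make no comparison with the optimal filter.

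Multiple-model filtering goes back to Magill [4]. Convergence of such filters to the optimal one is usually derived from identification of the parameter, see, e.g., [5]. For linear systems, self-tuning smoothers are classical [6], and outputs can be predicted with polylogarithmic regret [7]. Ye et al. [8] show by a lower bound that this does not carry over to the state in general.

The closest earlier arguments concern filters with a wrong initial distribution. Predictions of future measurements merge [9], and an observability condition transfers this to the state [10], [11]. We use the same two steps, with the relative entropy bound of [12] for the first. Our state and parameter need not be observable, however, and feedback acts within the window from which the state is reconstructed. The observability result for controlled systems in [13] uses a single measurement and thus avoids the second difficulty.

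That feedback can destroy identifiability is well known [14]. We also borrow the radius of information from set-membership estimation [15], unbiased substitutes for an unobserved signal from universal filtering [16], and the comparison of posterior means with Hellinger distance from empirical Bayes theory [17].

#### Contribution

For continuous systems on compact invariant sets with Gaussian measurement noise, we prove the following.

1. Under open-loop, quantized, or dithered inputs, the worst-case loss per step over growing subexponential model families tends exactly to $r^2$ (Theorem 1, Corollary 1). The number $r$ is defined by a deterministic, noncausal problem with perfect measurements. No excitation, detectability, or ergodicity is assumed. The main tool is a deconvolution inequality that remains valid on the data selected by a controller (Lemma 3).
2. The assumption of [1] bounds $r$ by a multiple of the process noise bound. Moreover, $r=0$ for mechanical systems with exact kinematics, and for linear systems with an uncertain nonlinearity that satisfy a rank condition on the unit circle (Proposition 1).
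3. If the state is a linear function of finitely many noise-free outputs, we obtain explicit rates (Theorem 2). The exponent $2/3$ for quantized feedback is optimal, and unrestricted feedback can cause a persistent loss although $r=0$ (Theorem 3).

Section V treats unrestricted feedback under the assumption of [1], and Section VI treats a car with unknown tire parameters and bounded velocities. Our estimators are built from conditional expectations. We claim neither bounded computational cost nor deterministic robust stability for them.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the total variation norm of a scalar or vector measure, i.e., the $L^1$ norm of its density. Relative entropy is denoted by $\mathrm{KL}$, and $D^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. We use Pinsker's inequality $\|P-\tilde P\|_1^2\le2\,\mathrm{KL}(P\|\tilde P)$ and the bound $D^2\le\mathrm{KL}$. Bold letters stack a signal over a time window. The constant $C$ may change from line to line.

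## II. Setup and Preliminaries

In this section, we define the loss due to an unknown model and the quantity that will characterize it.

### A. Problem Formulation

We consider the system

$$
x_{t+1}=f(x_t,u_t,w_t,\theta),\qquad s_t=h(x_t,u_t,w_t,\theta),\qquad y_t=s_t+v_t, \tag{1}
$$

with state $x_t\in\mathbb X\subset\mathbb R^{n_x}$, input $u_t\in\mathbb U$, process noise $w_t\in\mathbb W$, and parameter $\theta\in\Theta\subset\mathbb R^{n_\theta}$. We call $s_t\in\mathbb R^{n_y}$ the *noise-free output*. Only $u_t$ and $y_t$ are observed.

**Assumption 1 (System).** The sets $\mathbb X,\mathbb U,\mathbb W,\Theta$ are nonempty compact subsets of Euclidean spaces. The maps $f,h$ are continuous, and $f$ takes values in $\mathbb X$. The $v_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors with known $\sigma>0$.

We fix $B\ge1$ with $\|x_t\|\le B$ and $\|s_t\|\le B$.

**Definition 1 (Model family).** A *model* is a parameter $\theta$ together with a distribution of $(x_0,w_0,w_1,\dots)$, these variables being independent of the measurement noise. A *family* is a finite or countable list of models $i$ with prior weights $\pi_i>0$ summing to one. We write $\ell_i=\ln(1/\pi_i)$.

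The process noise may be dependent, biased, and nonstationary. A continuum of parameters is treated in Proposition 2.

A *policy* draws $u_t$ from a distribution that depends only on the past data $(u_j,y_j)_{j<t}$. It is the same for all models.

**Definition 2 (Resolution).** A policy has *resolution* $N\in[1,\infty)$ if there are fixed probability measures $\nu_t$ on $\mathbb U$ such that the distribution of $u_t$ given the past data has a density $k_t\le N$ with respect to $\nu_t$.

Any input sequence fixed in advance has resolution $1$. Any feedback that selects $u_t$ from $N$ values, which may depend on $t$, has resolution $N$. This includes controllers with a quantized output, however discontinuous they are. Any feedback to which an independent dither of bounded density is added also has finite resolution. Finite resolution does not imply excitation, as $u_t\equiv0$ shows.

Let $\mathcal F_t$ be generated by $u_0,\dots,u_t,y_0,\dots,y_{t-1}$. An *estimator* is a sequence of $\mathcal F_t$-measurable vectors $\hat x_t$. Denote probability and expectation under model $i$ by $P_i$ and $E_i$. The optimal filter for this model is $m_t^i=E_i[x_t\mid\mathcal F_t]$.

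**Definition 3 (Regret).** The regret of an estimator under model $i$ is

$$
R_T^i(\hat x)=\sum_{t=0}^{T-1}E_i\big[\|\hat x_t-x_t\|^2-\|m_t^i-x_t\|^2\big]=\sum_{t=0}^{T-1}E_i\|\hat x_t-m_t^i\|^2. \tag{2}
$$

### B. Radius of Information

Let $\mathcal X_n(\mathbf u,\mathbf s)\subset\mathbb R^{nn_x}$ be the set of sequences $(x_0,\dots,x_{n-1})$ that (1) can generate with inputs $\mathbf u$ and noise-free outputs $\mathbf s$ at times $0,\dots,n-1$, for some admissible initial state, parameter, and process noise. Let $\rho_n$ be the supremum over $(\mathbf u,\mathbf s)$ of the radius of the smallest ball containing this set. Empty sets have radius zero.

A set of length $n+n'$ is contained in a product of sets of lengths $n$ and $n'$. Hence $\rho_{n+n'}^2\le\rho_n^2+\rho_{n'}^2$, and we can define $r\ge0$ by

$$
r^2=\lim_{n\to\infty}\frac{\rho_n^2}{n}=\inf_{n\ge1}\frac{\rho_n^2}{n}. \tag{3}
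$$

To relate $r$ to robust estimation, consider measurable maps $\Psi_t$ such that, for all trajectories and all sequences $\bar s$,

$$
\|x_t-\Psi_t((u_j,\bar s_j)_{j<t})\|\le\max\Big\{C_0\lambda^t,\ \gamma\max_{j<t}\lambda^{t-1-j}\|w_j\|,\ C_0\max_{j<t}\lambda^{t-1-j}\|s_j-\bar s_j\|\Big\}, \tag{4}
$$

where $\lambda\in(0,1)$. If $0\in\mathbb W$, this is the bound assumed in [1, Ass. 1], evaluated with zero noise estimates.

**Proposition 1.** Let Assumption 1 hold.

(i) If (4) holds, then $r\le\gamma\max_{w\in\mathbb W}\|w\|$.

(ii) Suppose that $x=(x^{\rm p},x^{\rm v})$, $s=x^{\rm p}$, and $x^{\rm p}_{t+1}=x^{\rm p}_t+A(x^{\rm p}_t)x^{\rm v}_t$ with invertible $A(\cdot)$. Then $r=0$, whatever the dynamics of $x^{\rm v}$.

(iii) Suppose that, with continuous $b$ and $g$,

$$
x_{t+1}=Ax_t+b(u_t)+Eg(x_t,u_t,w_t,\theta),\qquad s_t=Hx_t, \tag{5}
$$

and that $\begin{bmatrix}zI-A&-E\\H&0\end{bmatrix}$ has full column rank for all $|z|=1$. Then $r=0$.

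*Proof.* In (i), take $\bar s=s$ and use the resulting estimates as the center of the ball. This gives $\rho_n^2\le C+n\gamma^2\max\|w\|^2$. In (ii), the outputs determine all states but the last, so $\rho_n\le B$.

In (iii), let $e_t$ and $d_t$ be the differences of $x_t$ and $g$ along two trajectories with the same $(\mathbf u,\mathbf s)$. Put $\hat e(z)=\sum_{t<n}e_tz^{-t}$, and define $\hat d$ likewise. Then

$$
(zI-A)\hat e-E\hat d=ze_0-z^{1-n}e_n,\qquad H\hat e=0.
$$

The rank condition bounds $\hat e$ on the unit circle independently of $n$. By Parseval's identity, $\sum_{t<n}\|e_t\|^2\le C$, so $\rho_n$ is bounded. ∎

### C. Standard Multiple-Model Filter

Let $P_\pi=\sum_i\pi_iP_i$, and let $\pi_{i|t}$ be the posterior probability of model $i$ given $\mathcal F_t$. The multiple-model filter is

$$
\hat x_t^\pi=E_\pi[x_t\mid\mathcal F_t]=\sum_i\pi_{i|t}\,m_t^i. \tag{6}
$$

It uses the applied inputs but not the policy, which cancels in Bayes' rule.

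## III. Motivating Examples

In this section, we show two ways in which the optimal filter can be out of reach although a robustly stable estimator exists.

First, let $\mathbb X=\mathbb W=[-1,1]$, $\Theta=\{-1,1\}$, and

$$
x_{t+1}=w_t,\qquad y_t=\theta w_t+v_t, \tag{7}
$$

where the $w_t$ are independent fair signs. The estimator $\Psi_t=0$ satisfies (4) with $\gamma=1$. The distribution of the data does not depend on $\theta$, while the optimal filter is $\theta\tanh(y_{t-1}/\sigma^2)$. Every estimator therefore has regret at least $(T-1)E\tanh^2(y_0/\sigma^2)$ for one of the two parameters. Here, the ambiguity is already present with perfect measurements, and $r=1$.

The second example has $r=0$. Let the $w_t$ be independent and uniform on the unit circle $\mathbb W\subset\mathbb R^2$. Let $\mathbb X=\mathbb W^2$, let $\mathbb U$ be the closed unit disc, and take $\Theta=\{-1,1\}$, $\sigma=1$, a fixed $x_0$, and

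$$
x^1_{t+1}=w_t,\qquad x^2_{t+1}=x^1_t,\qquad
y_t=\begin{bmatrix}\zeta_t\\\eta_t\end{bmatrix}=\begin{bmatrix}w_t\\\theta\,u_t^\top x^1_t\end{bmatrix}+v_t. \tag{8}
$$

The state can be read from the last two noise-free outputs without knowing $\theta$. Let $\zeta^\perp$ be $\zeta$ rotated by a right angle, and apply

$$
u_0=0,\qquad u_{t+1}=\zeta_t^\perp/\max\{1,\|\zeta_t\|\}. \tag{9}
$$

With $\varphi$ the standard normal density, the density of $\eta_{t+1}$ given $\zeta_t=\zeta$ and $u_{t+1}=u$ is

$$
p_\theta(\eta\mid\zeta)=\frac{\int_{\mathbb W}\varphi(\eta-\theta u^\top w)\,e^{\zeta^\top w}\,dw}{\int_{\mathbb W}e^{\zeta^\top w}\,dw}. \tag{10}
$$

If $u^\top\zeta=0$, reflecting $w$ across the line orthogonal to $u$ shows that (10) does not depend on $\theta$. Under (9), the data thus contain no information about $\theta$. The optimal filter nevertheless uses $\theta\eta_{t+1}$ as a second measurement of $w_t=x^2_{t+2}$.

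The next section shows that finite resolution removes the second obstruction and that $r$ measures the first.

## IV. Filtering in the Absence of Persistency of Excitation

### A. Estimator Formulation

Fix a block length $n$, and put $\mathbb S=[-B,B]^{nn_y}$.

**Lemma 1 (Continuous center).** Under Assumption 1, the supremum defining $\rho_n$ is attained. For every $\bar\rho>\rho_n$, there is a continuous map $G:\mathbb U^n\times\mathbb S\to(\operatorname{conv}\mathbb X)^n$ with

$$
\|G(\mathbf u,\mathbf s)-\mathbf x\|\le\bar\rho\quad\text{for all }\mathbf x\in\mathcal X_n(\mathbf u,\mathbf s). \tag{11}
$$

*Proof.* For $\bar\rho>0$ and $c\in(\operatorname{conv}\mathbb X)^n$, let $O_c$ be the set of $(\mathbf u,\mathbf s)$ for which $\mathcal X_n(\mathbf u,\mathbf s)$ lies in the open ball of radius $\bar\rho$ around $c$. Its complement is a continuous image of a compact set of trajectories, so $O_c$ is open. The center of a smallest enclosing ball lies in the convex hull of the enclosed set. Hence $\bigcup_cO_c$ is the set where the radius is less than $\bar\rho$. The radius is therefore upper semicontinuous and attains its maximum.

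If $\bar\rho>\rho_n$, finitely many $O_c$ cover $\mathbb U^n\times\mathbb S$. Averaging their centers with a subordinate partition of unity gives (11) by convexity. ∎

Divide time into consecutive blocks of length $n$. Let $z_t$ be the component for time $t$ of $G(\mathbf u,\mathbf s)$, evaluated on the block containing $t$. It is not available online, since it depends on noise-free and future outputs. The proposed estimator is

$$
\hat x_t=E_\pi[z_t\mid\mathcal F_t]. \tag{12}
$$

It is causal. Unlike (6), it uses knowledge of the policy.

### B. Theoretical Analysis

**Theorem 1 (Price of an unknown model).** Let Assumption 1 hold, and fix $N<\infty$ and $\varepsilon>0$. There are $n$, $G$, and $C$, depending only on the system, $\sigma$, $N$, and $\varepsilon$, such that for every family, every policy of resolution $N$, and all $i$ and $T$,

$$
R_T^i(\hat x)\le(r^2+\varepsilon)T+C(1+\ell_i), \tag{13}
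$$

$$
R_T^i(\hat x^\pi)\le(4r^2+\varepsilon)T+C(1+\ell_i). \tag{14}
$$

Conversely, for all integers $T,K\ge1$, there are an open-loop input and $K$ models such that every estimator satisfies

$$
\max_iR_T^i\ge(1-1/K)\,r^2T. \tag{15}
$$

The proof is given in Appendix B.

Let $\mathcal E_T(K,N)$ be the supremum of $\inf_{\hat x}\max_iR_T^i(\hat x)/T$ over all families of $K$ models and all policies of resolution $N$.

**Corollary 1.** Let Assumption 1 hold and $N<\infty$. If $K_T\to\infty$ and $\ln K_T=o(T)$, then, for every $\sigma>0$,

$$
\lim_{T\to\infty}\mathcal E_T(K_T,N)=r^2.
$$

For fixed $K\ge2$, we have $\mathcal E_T(K,N)\to0$ if and only if $r=0$. In that case, (6) has regret $o(T)$ under each model of any family, uniformly over policies of resolution $N$.

*Proof.* The first two claims follow from (15) and from (13) with uniform weights. The last follows from (14). ∎

**Remark 1 (Meaning of the worst case).** The supremum includes the process noise distributions, and (15) uses a different deterministic noise sequence for each model. A particular family can have a smaller loss. However, the coefficient of $r^2$ in (13) cannot be reduced in general, even for independent process noise with a known distribution. In (7), the unavoidable loss per step tends to $r^2=1$ as $\sigma\to0$.

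Next, we allow a continuum of parameters.

**Proposition 2 (Continuous parameters).** Let Assumption 1 hold with

$$
x_{t+1}=f_0\big(x_t,u_t,g(x_t,u_t,\theta)+w_t\big),\qquad s_t=h(x_t,u_t,\theta),
$$

where $g,h$ are uniformly Lipschitz in $\theta$. Let $x_0,w_0,w_1,\dots$ be independent with known distributions. Suppose that the $w_t$ have a common density satisfying $\int|p_w(w+e)-p_w(w)|\,dw\le L_w\|e\|$, as the uniform density on a box does.

There are a countable family and a constant $C$ with the following property. For every $\theta\in\Theta$ and $T\ge2$, some model $i$ satisfies

$$
\ell_i\le2(n_\theta+1)\ln T+C,\qquad|R_T^\theta-R_T^i|\le C
$$

for all policies and all estimators bounded by $B$. Here, $R_T^\theta$ is the regret under $\theta$.

*Proof.* For each $j\ge1$, choose a $2^{-j}$-net of $\Theta$ with at most $C2^{jn_\theta}$ points, and divide the weight $2^{-j}$ equally among them. Take $j=\lceil2\log_2T\rceil$ and a point $\theta^i$ of this net within $T^{-2}$ of $\theta$. This gives the bound on $\ell_i$.

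The distributions of $(x_{t+1},y_t)$ given $(x_t,u_t)$ differ by at most $CT^{-2}$ in total variation. The joint distributions of states and data over $T$ steps therefore differ by at most $C/T$. Since the cumulative squared error is at most $4B^2T$, its expectation changes by at most $C$. The same holds for its infimum over estimators bounded by $B$, which the optimal filter attains. ∎

Under these conditions, (13) and (14) hold for all $\theta\in\Theta$ with last term $O(\ln T)$. In particular, $r=0$ makes (6) asymptotically optimal for every $\theta$.

Explicit rates are available if the state can be reconstructed linearly.

**Assumption 2 (Linear reconstruction).** There are integers $n\ge1$ and $0\le d\le n$, a matrix $L$, and a continuous map $c$ such that all trajectories satisfy

$$
x_t=L\mathbf s+c(\mathbf u),\qquad t\ge d, \tag{16}
$$

where $\mathbf s,\mathbf u$ are taken over the times $t-d,\dots,t-d+n-1$.

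The dynamics may still be nonlinear. Assumption 2 implies $r=0$.

**Theorem 2 (Rates).** Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on the system and $\sigma$, such that the following hold for every family, every $i$, and every $T\ge2$.

(a) If $d=0$, then $R_T^i(\hat x^\pi)\le C\ell_i$ under every policy, including those without finite resolution.

(b) Under policies of resolution $1$, $R_T^i(\hat x^\pi)\le C(1+\ell_i\ln^2T)$.

(c) Under policies of resolution $N$, $R_T^i(\hat x^\pi)\le C\big(1+\ell_i+(N^{n-1}T)^{2/3}\ell_i^{1/3}\big)$.

The proof is given in Appendix C. Part (a) rests on the following lemma, which is proved in Appendix A and needs neither compactness nor Gaussian noise.

**Lemma 2 (Unbiased statistic).** Let $\xi_t$ be bounded random vectors. Let $\chi_t$ be a function of the data at times $t,\dots,t+n-1$ such that, under every model $j$,

$$
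E_j[\chi_t-\xi_t\mid\mathcal F_t]=0,\qquad E_j[\|\chi_t\|^2\mid\mathcal F_t]\le V.
$$

Then, whatever the policy,

$$
\sum_{t\ge0}E_i\big\|E_\pi[\xi_t\mid\mathcal F_t]-E_i[\xi_t\mid\mathcal F_t]\big\|^2\le4nV\ell_i.
$$

### C. Motivating Example Revisited

System (8) satisfies Assumption 2 with $n=d=2$. Its regret under (6) is thus $O(\ln^2T)$ for every open-loop input. Feedback changes this order.

**Theorem 3 (Cost of feedback).** Consider (8) with the two models $\theta=\pm1$. There is a constant $c_0>0$ such that the following hold for all $T\ge3$.

(a) Under (9), every estimator satisfies $\max_\theta R_T^\theta\ge c_0T$.

(b) For every integer $N\ge2$, there is a feedback with at most $N$ values, chosen depending on $N$ and $T$, under which every estimator satisfies

$$
\max_\theta R_T^\theta\ge c_0\min\{T,(NT)^{2/3}\}. \tag{17}
$$

The proof is given in Appendix D. By Theorem 2(c) and the trivial bound $4B^2T$, the order in (17) is exact in both $N$ and $T$.

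## V. Discussion

### A. Robustly Stable Estimators

Applied to raw measurements, (4) gives an error bound that grows with $\sigma$. By Proposition 1(i) and Theorem 1, the same hypothesis bounds the unavoidable loss per step by $\gamma^2\max\|w\|^2$ for every $\sigma$, provided that the resolution is finite. Under unrestricted feedback, optimality up to a constant factor remains possible.

**Proposition 3.** Let Assumption 1 and (4) hold for $x_{t+1}=f(x_t,u_t,\theta)+w_t$ and $s_t=h(x_t,u_t,\theta)$, with $h$ uniformly Lipschitz in $x$. Under model $i$, let $x_0,w_0,w_1,\dots$ be independent and $E_iw_t=0$. Evaluate $\Psi_t$ at $\bar s_j=E_\pi[s_j\mid\mathcal F_j]$. Then, under every policy,

$$
\sum_{t<T}E_i\|\Psi_t-x_t\|^2\le C\Big(\sum_{t<T}E_i\|m_t^i-x_t\|^2+1+(1+\sigma^2)\ell_i\Big),
$$

where $C$ depends only on the system and the constants in (4).

*Proof.* Write $e_t=E_i\|m_t^i-x_t\|^2$. Squaring and summing (4) bounds the left side by

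$$
C\Big(1+\sum_{j\le T-2}\big(E_i\|w_j\|^2+E_i\|s_j-\bar s_j\|^2\big)\Big).
$$

Since $w_j$ is independent of $(x_j,\mathcal F_{j+1})$, we have $E_i\|w_j\|^2\le e_{j+1}$. A Lipschitz map increases the conditional variance by at most the square of its constant, so $E_i\|s_j-E_i[s_j\mid\mathcal F_j]\|^2\le Ce_j$. Finally, apply Lemma 2 with $\xi_j=s_j$, $\chi_j=y_j$, and $V=B^2+n_y\sigma^2$. ∎

### B. Causality and Time-Varying Parameters

The radius $r$ refers to whole records, while (6) and (12) are causal. The asymptotic loss thus contains no penalty for causality. This is why Proposition 1(iii) needs no relative degree or minimum phase condition. It also covers the mechanical systems for which [1] constructs a noncausal estimator, when their kinematics are exact and Assumption 1 holds.

Parts (ii) and (iii) of Proposition 1 do not use that $\theta$ is constant. For these systems, a time-varying parameter can be included in $w_t$, and Theorem 1 applies with $r=0$ to any countable family of parameter paths.

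### C. Role of the Gaussian Noise

The proof of Theorem 1 uses analyticity of the noise density, and the theorem fails for uniform measurement noise. Consider the scalar version of (8), with fair signs $w_t$ and independent noise components uniform on $[-2,2]$. Set $u_{t+1}=1$ if $|\zeta_t|\le1$, and let all other inputs be zero.

Given any $\zeta_t\in[-1,1]$, the sign $w_t$ is still fair, so the distribution of the data does not depend on $\theta$. With probability $1/4$, we have both $|\zeta_t|\le1$ and $|\eta_{t+1}|>1$, and then $w_t=\theta\operatorname{sign}\eta_{t+1}$. The regret is therefore at least $(T-2)/4$ for one parameter, although $r=0$ and $N=2$.

## VI. Practical Application Example

We consider the discretized car model of [1], whose two peak tire forces form the unknown parameter. Its position $q_t\in\mathbb R^2$ and yaw angle $\psi_t$ satisfy

$$
q_{t+1}=q_t+\Delta t\operatorname{Rot}(\psi_t)x_t^{\rm v}+w_t^q,\qquad\psi_{t+1}=\psi_t+\Delta t\,\omega_t+w_t^\psi,
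$$

with body velocity $x_t^{\rm v}\in\mathbb R^2$ and yaw rate $\omega_t$. Position and yaw angle are measured. The additive process and measurement noises are independent over time and uniform on centered boxes, as in [1].

We add three conditions. The set $\Theta$ is compact. The initial state has a known distribution and is independent of the noise. The velocities $\xi_t=(x_t^{\rm v},\omega_t)$ are confined by saturation to a compact box with positive longitudinal speed.

**Corollary 2.** For this car and the family of Proposition 2, the velocity estimates of (6) have regret at most $C\ln T$, for all $T\ge2$, all $\theta\in\Theta$, and every policy.

*Proof.* Let $\beta=E\cos v_t^\psi$, which is positive because $|v_t^\psi|\le0.01$ in [1]. Define

$$
\chi_t=\frac1{\Delta t}\begin{bmatrix}\beta^{-1}\operatorname{Rot}(y_t^\psi)^\top(y_{t+1}^q-y_t^q)\\y_{t+1}^\psi-y_t^\psi\end{bmatrix}.
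$$

By symmetry, $E\operatorname{Rot}(\psi+v_t^\psi)=\beta\operatorname{Rot}(\psi)$. The noise components are independent and centered, so $\chi_t$ has mean $\xi_t$ given $(x_t,\mathcal F_t)$. It is also bounded, and Lemma 2 applies with $n=2$.

The dynamics are uniformly Lipschitz in $\theta$, and the measurement model does not involve $\theta$. The proof of Proposition 2 therefore applies to the bounded quantity $\xi_t$. ∎

This bound holds whether or not the car ever turns.

## VII. Conclusion

For continuous systems on compact invariant sets with Gaussian measurement noise and policies of finite resolution, the worst-case asymptotic cost of an unknown model in a growing subexponential family equals $r^2$. When noise-free records determine the state, the optimal filter can therefore be approached without identifying the parameters. Unrestricted feedback can prevent this, and the bound $\min\{T,(NT)^{2/3}\}$ describes the transition exactly in our example. An interesting next step is to obtain these guarantees with estimators of bounded complexity, such as MHE.

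## Appendix

### A. Preliminaries and Proof of Lemma 2

Fix a model $i$. Let $\kappa_t$ be the $P_i$-expectation of the relative entropy between the distributions of $y_t$ given $\mathcal F_t$ under $P_i$ and $P_\pi$. Since $P_\pi\ge\pi_iP_i$, the relative entropy between the distributions of any finite data record is at most $\ell_i$. The inputs have the same conditional distributions under both measures. The chain rule thus gives

$$
\sum_{t\ge0}\kappa_t\le\ell_i. \tag{18}
$$

For the window $a,\dots,a+n-1$, let $P$ and $\tilde P$ be the distributions of its data $(\mathbf u,\mathbf y)$ given $\mathcal F_a$, under $P_i$ and $P_\pi$ respectively. Again by the chain rule,

$$
E_i\,\mathrm{KL}(P\|\tilde P)=\kappa_a+\dots+\kappa_{a+n-1}=:\bar\kappa_a. \tag{19}
$$

*Proof of Lemma 2.* Both hypotheses also hold under $P_\pi$, since its conditional expectations are posterior averages. With $a=t$, the Cauchy–Schwarz inequality gives

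$$
\Big\|\int\chi_t\,d(P-\tilde P)\Big\|^2\le D^2(P,\tilde P)\int\|\chi_t\|^2\big(\sqrt{dP}+\sqrt{d\tilde P}\big)^2\le4V\,\mathrm{KL}(P\|\tilde P).
$$

Take expectations and use $\sum_a\bar\kappa_a\le n\ell_i$. ∎

We now describe $P$ and $\tilde P$ under Assumption 1 and a policy of resolution $N$. Condition on $\mathcal F_a$. For each *fixed* input block $\mathbf u$, the noise-free outputs in the window are a function of $(x_a,\theta,w_a,\dots,w_{a+n-1})$. Let $\alpha_{\mathbf u}$ and $\tilde\alpha_{\mathbf u}$ be the conditional distributions of this function under $P_i$ and $P_\pi$. Both are supported on $\mathbb S$. With $\varphi$ now the $\mathcal N(0,\sigma^2I)$ density on $\mathbb R^{nn_y}$, put $p_{\mathbf u}=\varphi*\alpha_{\mathbf u}$ and $\tilde p_{\mathbf u}=\varphi*\tilde\alpha_{\mathbf u}$.

Let $\nu=\delta_{u_a}\otimes\nu_{a+1}\otimes\dots\otimes\nu_{a+n-1}$, and let $k(\mathbf u,\mathbf y)\le N^{n-1}$ be the product of the policy densities at times $a+1,\dots,a+n-1$. Multiplying the successive conditional densities of measurements and inputs, and integrating out the hidden variables, yields

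$$
dP=k\,p_{\mathbf u}(\mathbf y)\,d\mathbf y\,d\nu,\qquad d\tilde P=k\,\tilde p_{\mathbf u}(\mathbf y)\,d\mathbf y\,d\nu. \tag{20}
$$

Given also the window data, the actual noise-free outputs have distribution

$$
\varphi(\mathbf y-\mathbf s)\,\alpha_{\mathbf u}(d\mathbf s)/p_{\mathbf u}(\mathbf y) \tag{21}
$$

under $P_i$, and likewise with tildes under $P_\pi$.

The weight $k$ may vanish for most $\mathbf y$. Thus, closeness of $P$ and $\tilde P$ does not imply closeness of $p_{\mathbf u}$ and $\tilde p_{\mathbf u}$ in $L^1$. Lemmas 3 and 5 address this difficulty.

### B. Proof of Theorem 1

**Lemma 3.** Let $g$ be a continuous vector-valued function on $\mathbb U^n\times\mathbb S$. For $\mathbf u\in\mathbb U^n$ and probability measures $\alpha,\tilde\alpha$ on $\mathbb S$, put

$$
q(\mathbf y)=\int\varphi(\mathbf y-\mathbf s)\,(\alpha-\tilde\alpha)(d\mathbf s),\qquad
q^g(\mathbf y)=\int g(\mathbf u,\mathbf s)\,\varphi(\mathbf y-\mathbf s)\,(\alpha-\tilde\alpha)(d\mathbf s).
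$$

For every $\delta>0$, there is $A<\infty$ such that, for all $(\mathbf u,\alpha,\tilde\alpha)$,

$$
J_A(\mathbf u,\alpha,\tilde\alpha):=\int\max\{\|q^g\|-A|q|,\,0\}\,d\mathbf y\le\delta.
$$

*Proof.* With the weak topology on measures, the triples $(\mathbf u,\alpha,\tilde\alpha)$ form a compact metrizable space. For fixed $\mathbf y$, both $q$ and $q^g$ are continuous in the triple. The integrand is dominated by the integrable function $2\max\|g\|\max_{\mathbf s\in\mathbb S}\varphi(\mathbf y-\mathbf s)$. Hence $J_A$ is continuous.

As $A\to\infty$, $J_A$ decreases to $\int_{\{q=0\}}\|q^g\|\,d\mathbf y$. If $\alpha=\tilde\alpha$, then $q^g=0$. Otherwise, $q$ is not identically zero, because the Fourier transform of $\varphi$ has no zeros. Since $q$ is real analytic, its zero set then has Lebesgue measure zero. The limit is zero in both cases, and Dini's theorem makes the convergence uniform. ∎

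**Lemma 4.** Let $g$ be as in Lemma 3 with $\|g\|\le B$, evaluated on the window $a,\dots,a+n-1$. For every $\delta>0$, there is $C$, depending only on $g$, the system, $\sigma$, $N$, and $\delta$, such that for all $t$ in the window,

$$
E_i\big\|E_i[g\mid\mathcal F_t]-E_\pi[g\mid\mathcal F_t]\big\|^2\le\delta+C\bar\kappa_a.
$$

*Proof.* Condition on $\mathcal F_a$. Define the vector measure $\Gamma(\cdot)=E_i[g\,\mathbf 1\{(\mathbf u,\mathbf y)\in\cdot\}\mid\mathcal F_a]$, and define $\tilde\Gamma$ likewise under $P_\pi$. By (20) and (21), the measures $\Gamma-\tilde\Gamma$ and $P-\tilde P$ have densities $kq^g$ and $kq$, formed from $(\mathbf u,\alpha_{\mathbf u},\tilde\alpha_{\mathbf u})$. Lemma 3 with tolerance $\delta'$ and the bound $k\le N^{n-1}$ give

$$
\|\Gamma-\tilde\Gamma\|_1\le N^{n-1}\delta'+A\|P-\tilde P\|_1.
$$

Write $g_t=E_i[g\mid\mathcal F_t]$ and $\tilde g_t=E_\pi[g\mid\mathcal F_t]$. Let $e$ be the unit vector along $g_t-\tilde g_t$, or zero if they agree. Since $e$ is $\mathcal F_t$-measurable,

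$$
\begin{aligned}
\int\|g_t-\tilde g_t\|\,dP&=\int e^\top d(\Gamma-\tilde\Gamma)+\int e^\top\tilde g_t\,d(\tilde P-P)\\
&\le N^{n-1}\delta'+(A+B)\|P-\tilde P\|_1.
\end{aligned}
$$

Moreover, $\|g_t-\tilde g_t\|^2\le2B\|g_t-\tilde g_t\|$. By Pinsker's and Young's inequalities,

$$
\|P-\tilde P\|_1\le\delta''+\mathrm{KL}(P\|\tilde P)/(2\delta'')\quad\text{for every }\delta''>0. \tag{22}
$$

Choose first $\delta'$ and then $\delta''$ small enough, take expectations, and use (19). ∎

*Proof of (13).* Fix $\delta\in(0,1)$. By (3), choose $n$ with $\rho_n^2<\bar\rho^2:=n(r^2+\delta)$, and take $G$ from Lemma 1. Along every trajectory, each block satisfies

$$
\sum_{t\in\text{block}}\|z_t-x_t\|^2\le n(r^2+\delta). \tag{23}
$$

Put $T'=n\lceil T/n\rceil$ and $|\xi|_*^2=\sum_{t<T'}E_i\|\xi_t\|^2$, and write $z_t^i=E_i[z_t\mid\mathcal F_t]$. Jensen's inequality and (23) give

$$
|z^i-m^i|_*^2\le(r^2+\delta)T'.
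$$

Apply Lemma 4 to the $n$ time components of $G$ on each block. By (18),

$$
|\hat x-z^i|_*^2\le\delta T'+C\ell_i.
$$

The triangle inequality yields

$$
|\hat x-m^i|_*\le\big(\sqrt{r^2+\delta}+\sqrt\delta\big)\sqrt{T'}+C\sqrt{\ell_i}. \tag{24}
$$

Square this using $(b_1+b_2)^2\le(1+\delta)b_1^2+(1+1/\delta)b_2^2$. Since $T\le T'\le T+n$, a sufficiently small $\delta$ gives (13).

*Proof of (14).* On the block starting at $a$, let

$$
Z=\sum_{t\in\text{block}}\|\hat x_t-\hat x_t^\pi\|^2=\sum_{t\in\text{block}}\big\|E_\pi[z_t-x_t\mid\mathcal F_t]\big\|^2\le4nB^2.
$$

By Jensen's inequality and (23), $\int Z\,d\tilde P\le n(r^2+\delta)$. Hence

$$
\int Z\,dP\le n(r^2+\delta)+4nB^2\|P-\tilde P\|_1.
$$

Using (22) with $\delta''=\delta/(4B^2)$ and summing over blocks gives

$$
|\hat x-\hat x^\pi|_*^2\le(r^2+2\delta)T'+C\ell_i.
$$

Add the square root of this bound to (24). The coefficient of $\sqrt{T'}$ tends to $2r$ as $\delta\to0$, and squaring as before proves (14).

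*Proof of (15).* We may assume $r>0$. By Lemma 1, some set $\mathcal X_T(\mathbf u,\mathbf s)$ has radius $\rho_T$. The center of its smallest enclosing ball is a convex combination of points of the set on the boundary of the ball. The set therefore supports a distribution whose mean squared distance from its mean is $\rho_T^2$.

The empirical variance of $K$ independent draws has expectation $(1-1/K)\rho_T^2$. Thus, there are $\mathbf x^1,\dots,\mathbf x^K$ in the set with

$$
\min_{\mathbf c}\frac1K\sum_{i=1}^K\|\mathbf c-\mathbf x^i\|^2\ge(1-1/K)\rho_T^2\ge(1-1/K)r^2T.
$$

Let model $i$ consist of a parameter, a deterministic initial state, and a deterministic noise sequence that generate $\mathbf x^i$ and $\mathbf s$ under the input $\mathbf u$. Extend the input and noise arbitrarily after time $T-1$. The optimal filter of model $i$ equals $\mathbf x^i$, while the data up to time $T-1$ have the same distribution under all models. Averaging (2) over $i$ proves (15). ∎

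### C. Proof of Theorem 2

For (a), take $\chi_t=L\mathbf y+c(\mathbf u)=x_t+L\mathbf v$. Since $d=0$, the noise $\mathbf v$ is independent of $(x_t,\mathcal F_t)$, and Lemma 2 applies with $\xi_t=x_t$.

The other parts use the following lemma. Inequalities of the type (26) are known from [17]. We include a proof for the present setting.

**Lemma 5.** Let $p=\varphi*\alpha$ and $\tilde p=\varphi*\tilde\alpha$ for probability measures $\alpha,\tilde\alpha$ on $\mathbb S$, and put $F=\sqrt p-\sqrt{\tilde p}$. Let $\mu(\mathbf y),\tilde\mu(\mathbf y)$ be the corresponding posterior means of one coordinate of $\mathbf s$, and put $\Delta=\mu-\tilde\mu$. There is $C=C(B,\sigma)$ such that, for all measurable $0\le k\le\bar N$, all $b\in(0,1]$, and all $T\ge2$,

$$
\int kp\Delta^2\le C\Big(\bar Nb+b^{-2}\int kF^2\Big), \tag{25}
$$

$$
\int p\Delta^2\le C\Big(\frac1T+\ln^2T\int F^2\Big). \tag{26}
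$$

*Proof.* Rescale to $\sigma=1$, which only changes $B$. Take the coordinate to be the first, and let $\partial$ be the derivative in $y_1$. Differentiation under the integral gives Tweedie's formula $\partial p=(\mu-y_1)p$. It also shows that $\partial\mu$ is the posterior variance, which lies in $[0,B^2]$. For $\psi=\ln(p/\tilde p)$, we therefore have

$$
\partial\psi=\Delta,\qquad|\Delta|\le2B,\qquad|\partial\Delta|\le B^2.
$$

Let $\psi_b$ be $\psi$ clipped to $[-b,b]$. Integration by parts and $\int|\partial p|\le\int|\partial\varphi|\le1$ give

$$
\int_{\{|\psi|<b\}}p\Delta^2=\int p\Delta\,\partial\psi_b=-\int\psi_b\,(p\,\partial\Delta+\Delta\,\partial p)\le b(B^2+2B).
$$

On $\{|\psi|\ge b\}$, we have $F^2=p(1-e^{-\psi/2})^2\ge pb^2/16$, and hence $p\Delta^2\le64B^2b^{-2}F^2$. These two bounds prove (25).

For (26), write $\mathrm i$ for the imaginary unit and note that

$$
p(\mathbf y+\mathrm i\tau e_1)=e^{\tau^2/2-\mathrm i\tau y_1}\int e^{\mathrm i\tau s_1}\varphi(\mathbf y-\mathbf s)\,\alpha(d\mathbf s).
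$$

For $|\tau|<3/(2B)$, the integral has positive real part. Thus $\sqrt p$ extends holomorphically in $y_1$ to this strip, with $|\sqrt p(\mathbf y+\mathrm i\tau e_1)|^2\le e^{\tau^2/2}p(\mathbf y)$. The same holds for $\tilde p$.

Shifting the contour of the Fourier integral to $\tau=\pm1/B$ and applying Plancherel's theorem gives $\int e^{2|\omega_1|/B}|\hat F(\omega)|^2\,d\omega\le C$. Since $F^2\le p+\tilde p$, we also have $\int e^{2|y_1|/B}F^2\le C$. Splitting at $|\omega_1|=\Lambda$ and $|y_1|=\Lambda$ yields

$$
\int(\partial F)^2+\int y_1^2F^2\le2\Lambda^2\int F^2+Ce^{-\Lambda/B}.
$$

Finally, Tweedie's formula gives $\sqrt p\,\Delta=2\partial F-(\tilde\mu-y_1)F$. Taking $\Lambda=B\ln T$ proves (26). ∎

To prove (b) and (c), fix $t\ge d$ and consider the window starting at $a=t-d$. Let $M=E_i[x_t\mid\mathcal F_{a+n}]$ and $\tilde M=E_\pi[x_t\mid\mathcal F_{a+n}]$. These depend only on $\mathcal F_a$ and the window data, because $u_{a+n}$ is drawn from the past data alone. As $t\le a+n$,

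$$
m_t^i-\hat x_t^\pi=E_i[M-\tilde M\mid\mathcal F_t]+\big(E_i[\tilde M\mid\mathcal F_t]-E_\pi[\tilde M\mid\mathcal F_t]\big).
$$

Since $\|\tilde M\|\le B$, Pinsker's inequality for the remaining part of the window bounds the mean square of the second term by $2B^2\bar\kappa_a$. Hence

$$
E_i\|m_t^i-\hat x_t^\pi\|^2\le2E_i\|M-\tilde M\|^2+4B^2\bar\kappa_a. \tag{27}
$$

By (16) and (21), $M-\tilde M$ is $L$ times the difference of the posterior means of $\mathbf s$ formed from $\alpha_{\mathbf u}$ and $\tilde\alpha_{\mathbf u}$. We apply Lemma 5 to each coordinate and each $\mathbf u$, and integrate over $\nu$. By (19) and (20),

$$
E_i\iint k\big(\sqrt{p_{\mathbf u}}-\sqrt{\tilde p_{\mathbf u}}\big)^2\,d\mathbf y\,d\nu=E_iD^2(P,\tilde P)\le\bar\kappa_a.
$$

If $N=1$, then $k=1$ almost everywhere, and (26) bounds (27) by $C(T^{-1}+\bar\kappa_a\ln^2T)$. The first $d$ time steps contribute at most $4dB^2$. Summing and using $\sum_a\bar\kappa_a\le n\ell_i$ proves (b).

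For general $N$, (25) gives in the same way

$$
R_T^i(\hat x^\pi)\le C\big(1+N^{n-1}bT+\ell_i/b^2\big).
$$

If $\ell_i>0$, choosing $b=\min\{1,(\ell_i/(N^{n-1}T))^{1/3}\}$ proves (c). If $\ell_i=0$, the regret is zero. ∎

### D. Proof of Theorem 3

We use policies with $u_0=0$ for which $u_{t+1}$ is a fixed function of $\zeta_t$. The triples $(w_t,\zeta_t,\eta_{t+1})$ are then independent and identically distributed. For $t\ge2$, the optimal estimate of $x_t^2=w_{t-2}$ is therefore a function $M_\theta(\zeta_{t-2},\eta_{t-1})$.

*Separation of the filters.* Let $\mathcal Z$ be a subset of $\{1\le\|\zeta\|\le2\}$ on which the policy chooses a unit vector $u$. For $\zeta\in\mathcal Z$, the posterior density of $w$ relative to the uniform distribution is proportional to

$$
\exp\big(\zeta^\top w+\tau u^\top w-(u^\top w)^2/2\big),\qquad\tau=\theta\eta.
$$

For $|\tau|\le2$, the normalized density is at least $e^{-9}$. The variance of $u^\top w$ under it is thus at least $e^{-9}/2$. This variance is the derivative of the mean of $u^\top w$ with respect to $\tau$. Consequently, for $\eta\in[1,2]$,

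$$
\|M_1(\zeta,\eta)-M_{-1}(\zeta,\eta)\|\ge e^{-9}.
$$

For these $\eta$, both densities (10) are at least $\varphi(3)$, where $\varphi$ is again the standard normal density.

*Reduction to testing.* Suppose that the relative entropy between the two distributions of the data over $T$ steps is at most $1/2$. At time $t$, the data density factors into that of $(\zeta_{t-2},\eta_{t-1})$ and that of the remaining data. By Pinsker's inequality, the minimum of the two densities of the remaining data has integral at least $1/2$.

The minimum of two products is at least the product of the minima. Also, $\|c-M_1\|^2+\|c-M_{-1}\|^2\ge\|M_1-M_{-1}\|^2/2$ for every $c$. Integrating against the minimum of the data densities and summing over $2\le t<T$ gives, for every estimator,

$$
R_T^{1}+R_T^{-1}\ge\tfrac14e^{-18}\varphi(3)\,(T-2)\Pr(\zeta_0\in\mathcal Z). \tag{28}
$$

*Part (a).* Under (9), the relative entropy is zero by Section III. Apply (28) with $\mathcal Z=\{1\le\|\zeta\|\le2\}$, whose probability we denote by $p_0>0$.

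*Part (b).* Put $J=N-1$ and $\delta=\frac18\min\{1/J,(JT)^{-1/3}\}$. Let $\mathcal Z$ be the union of $J$ equally spaced sectors of this annulus, each of half-angle $\delta$. The sectors are disjoint, and rotational symmetry gives

$$
p_0J\delta/4\le\Pr(\zeta_0\in\mathcal Z)\le J\delta.
$$

In each sector, choose $u$ to be a fixed unit vector orthogonal to its axis. Outside $\mathcal Z$, choose $u=0$. This feedback takes at most $N$ values.

Outside $\mathcal Z$, the density (10) does not depend on $\theta$. In $\mathcal Z$, we have $|u^\top\zeta|\le2\delta$. Replacing $\zeta$ in (10) by $\zeta-(u^\top\zeta)u$ changes the logarithm of the density by at most $4\delta$, and makes it independent of $\theta$. Hence $|\ln(p_1/p_{-1})|\le8\delta\le1$, and

$$
\mathrm{KL}\big(p_1(\cdot\mid\zeta)\,\|\,p_{-1}(\cdot\mid\zeta)\big)\le\int(p_1-p_{-1})\ln\frac{p_1}{p_{-1}}\,d\eta\le8\delta(e^{8\delta}-1)\le128\delta^2.
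$$

The distribution of $\zeta_t$ does not depend on $\theta$, so the total relative entropy is at most $128TJ\delta^3\le1/4$. Thus (28) applies. Since $T-2\ge T/3$, $TJ\delta=\frac18\min\{T,(JT)^{2/3}\}$, and $J\ge N/2$, this proves (17). ∎
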